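\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\pr{\mathbb P}
\def\ex{\mathbb E}
\def\eps{\varepsilon}
\def\Leb{\mathrm{Leb}}

\begin{document}
\title{Large Deviations and a Local--Global Principle for the Integer Partitioning Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study partitions of $n$ i.i.d.\ integers, uniform on $\{1,\dots,M\}$, into two subsets of prescribed cardinalities, and we determine how an instance can fail to behave typically. The basic result is a local--global principle for $n\le M\le 2^n$. Outside an event of probability $n^{-cn}$, a target sum is attained whenever it is attained modulo every $q\le n^{1/100}$, and also by a fractional partition of entropy at least $\log M+\eps n$. Here $c=c(\eps)>0$, and the order $n\log n$ of the exponent is optimal.

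Let $n^{-1}\log_2M\to\kappa>0$, and let the difference of the cardinalities be $(b+o(1))n$ with $0\le b<1$. At every such point off the critical curve, we find the exact exponential rate at which the probability of a perfect partition tends to $0$ or to $1$. In the perfect phase this rate results from a competition between an entropy obstruction and a parity obstruction. For the unconstrained problem with $0<\kappa<1$, the probability of having no perfect partition is asymptotic to $2^{-n-1}$. For real weights uniform on $[0,1]$, we prove that the expected minimum discrepancy is asymptotic to $\sqrt{2\pi n/3}\,2^{-n}$ in the unconstrained problem, while for $0<b<\sqrt2-1$ it is exponentially larger than the typical one.
\end{abstract}

\section{Introduction}

The integer partitioning problem asks for a division of $n$ given integers into two subsets whose sums are as close as possible. The absolute difference of the two sums is the \emph{discrepancy}, and a partition of discrepancy at most one is \emph{perfect}. Suppose that the integers are drawn independently and uniformly from $\{1,\dots,M\}$, with $M\approx 2^{\kappa n}$. Perfect partitions then typically exist for $\kappa<1$ and not for $\kappa>1$. Mertens \cite{Mer1} predicted this transition, and Borgs, Chayes and Pittel \cite{BCP} proved it.

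Borgs, Chayes, Mertens and Pittel \cite{BCMP} prescribed in addition the \emph{bias} $s\approx bn$, the difference of the two cardinalities. For $b>b_c=\sqrt2-1$ they found a ``sorted phase,'' in which the discrepancy is of order $Mn$. For $b<b_c$ they constructed curves $\kappa_-(b)\le\kappa_c(b)$, with perfect partitions below the first and none above the second. They also found an effect that is absent from the unconstrained problem. The \emph{expected} number of perfect partitions remains exponentially large up to a third curve $\kappa_e(b)$, which reaches even into the sorted phase. Rare instances therefore control the simplest averages in this model. The present paper identifies the rare instances on both sides of the transition and computes their probabilities.

We first recall what is known. The results of \cite{BCP,BCMP} on optimal partitions describe typical instances. So does the later work on Poisson statistics of the smallest discrepancies \cite{BCMN,BK}, on multiway partitions \cite{Pit}, and on energy levels of randomly sampled biased configurations \cite{CF}. For real weights, Karmarkar, Karp, Lueker and Odlyzko \cite{KKLO} showed in 1986 that the \emph{median} of the minimum discrepancy has order $\sqrt n\,2^{-n}$. The \emph{mean} is harder, since a set of instances of probability $2^{-n/2}$ could dominate it. Lueker \cite{Lue} proved that the mean is exponentially small, and Mertens \cite{Mer2} predicted its value from a random energy approximation. To our knowledge its order of magnitude had not been established.

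There are two evident reasons why a target sum may be unattainable. One is real: the linear programming relaxation may be infeasible, or may leave too little entropy to resolve $M$ different values. The other is arithmetic: the target may be unattainable modulo a small integer. Our main theorem says that all other reasons together have probability at most $n^{-cn}$. Statements of this kind are classical for \emph{dense} subset sum problems, in which $M$ is at most about $n^2$ \cite{AF,GM}. Ours allows $M$ to be exponentially large, up to the entropy threshold.

An error of $n^{-cn}$ is invisible on the exponential scale, so we can read off exact rates throughout the phase diagram. In the perfect phase, a perfect partition fails to exist either because the histogram of the weights is distorted, or because all weights have the same parity. The cheaper of these mechanisms determines the rate, and each of them wins in part of the phase. In the hard and sorted phases, the probability of a perfect partition is given by an optimized fractional moment, and $\kappa_e$ corresponds to the moment of order one. Both rates are positive up to $\kappa_c$, so in particular nothing happens to the existence of perfect partitions at $\kappa_-$. The rates resemble the error exponent and the strong converse exponent of channel coding \cite{Gal,Ari,DK}, from which we borrow the fractional moment bound. Finally, the principle supplies the tail estimate needed for the expected discrepancy.

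Section~\ref{sec:results} states the results. Section~\ref{sec:prelim} outlines the method and collects the facts we need about the saddle point function. The local--global principle is proved in Section~\ref{sec:LG}. Section~\ref{sec:perfect} treats the perfect phase, Section~\ref{sec:hard} the hard and sorted phases, and Section~\ref{sec:mean} the expected discrepancy. Section~\ref{sec:open} lists open problems.

\section{Statement of Main Results}\label{sec:results}

Let $X_1,\dots,X_n$ be independent and uniform on $[M]=\{1,\dots,M\}$. For $B\subset[n]$ write $X(B)=\sum_{j\in B}X_j$, and let $\Sigma=X([n])$. A partition is described by a set $B$, or by the sign vector $\sigma$ that equals $+1$ exactly on $B$. Its bias is $s=2|B|-n$, and its discrepancy is $|\sigma\cdot X|=|2X(B)-\Sigma|$.

A \emph{fractional partition} is a vector $p\in[0,1]^n$. Its entropy is
\[
H(p)=\sum_j h(p_j),\qquad h(x)=-x\log x-(1-x)\log(1-x).
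\]

\begin{maintheorem}\label{thm:LG}
For every $\eps>0$ there is $c>0$ such that, for all large $n$ and all $n\le M\le2^n$, the following holds with probability at least $1-n^{-cn}$. Let $p\in[0,1]^n$ be any vector such that $m=\sum_jp_j$ is an integer and
\[
H(p)\ge\log M+\eps n,
\]
and put $T=\sum_jp_jX_j$. Then:
\begin{enumerate}
\item[(i)] Some $m$-set $B$ satisfies $|X(B)-T|\le n^{1/100}$.
\item[(ii)] Suppose that $T$ is an integer, and that for every $q\le n^{1/100}$ some $m$-set has sum congruent to $T$ modulo $q$. Then at least $e^{H(p)-\eps n}/M$ of the $m$-sets have sum exactly $T$.
\end{enumerate}
\end{maintheorem}

\begin{remark}
The error probability is optimal up to the value of $c$. Take $n$ even, $M=2^{n/2}$ and $p\equiv1/2$. With probability $n^{-n}e^{-O(n)}$, every $X_j/M$ lies within $1/(20n)$ of $1/3$ or $2/3$, and an odd number of them lie near $1/3$. Every partition then has discrepancy at least $M/4$, so (i) fails.

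The theorem also survives, with a smaller $c$, any change of measure of density $e^{o(n\log n)}$. For example, it holds for independent weights in $[M]$ with arbitrary distributions whose atoms are $O(1/M)$.
\end{remark}

For the next two theorems we assume that $s\equiv n\pmod 2$ and
\begin{equation}\label{regime}
n^{-1}\log_2M\to\kappa\in(0,\infty),\qquad s/n\to b\in[0,1).
\end{equation}
Let $\pi_n$ be the probability that a perfect partition of bias $s$ exists. For a probability measure $\mu$ on $[0,1]$, let $I(\mu)$ be its relative entropy with respect to Lebesgue measure, and set
\[
L(\zeta,\eta;\mu)=b\eta+\int\log\big(2\cosh(\zeta x+\eta)\big)\,d\mu(x),
\qquad S(\mu)=\inf_{\zeta,\eta\in\mathbb R}L(\zeta,\eta;\mu).
\]
For $\mu=\Leb$, $L$ is the saddle point function of \cite{BCMP}. It is shown there that $S(\Leb)>0$ for $b<b_c$, and the critical curve is defined by $S(\Leb)=\kappa_c(b)\log2$. For $b\ge b_c$ we have $S(\Leb)\le0$, as one sees by letting $\zeta\to\infty$ with $\eta=-\zeta(1+b)/2$. In that range we put $\kappa_c(b)=0$.

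The rate in the perfect phase involves
\[
E(\kappa,b)=\inf\{I(\mu):S(\mu)\le\kappa\log2\}\in[0,\infty].
\]

\begin{maintheorem}\label{thm:perfect}
Assume \eqref{regime} with $b<b_c$ and $\kappa<\kappa_c(b)$. Then $E(\kappa,b)>0$ and
\[
\lim_{n\to\infty}-\frac1n\log(1-\pi_n)=\min\{\log2,\ E(\kappa,b)\}.
\]
If $E(\kappa,b)>\log2$, then $1-\pi_n$ is asymptotic to $2^{-n}$ for even $n$, and to $2^{-n-1}$ for odd $n$.

If the bias is left free and $0<\kappa<1$, the probability that there is no perfect partition is asymptotic to $2^{-n-1}$.
\end{maintheorem}

\begin{remark}\label{rem:E}
Both mechanisms occur. For fixed $\kappa<1$, $E\to\infty$ as $b\downarrow0$. For fixed $b\in(0,b_c)$, $E\to0$ as $\kappa\uparrow\kappa_c(b)$. In the perfect phase one has the finite-dimensional formula
\begin{equation}\label{Eformula}
E=\inf_{\zeta,\eta}\ \sup_{t\ge0}\Big\{t(b\eta-\kappa\log2)-\log\int_0^1\big(2\cosh(\zeta x+\eta)\big)^{-t}dx\Big\}.
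\end{equation}
Moreover, throughout this phase the number of perfect partitions is $2^{(\kappa_c(b)-\kappa+o(1))n}$ with high probability, as conjectured in \cite{BCMP}. These facts are proved in Section~\ref{sec:perfect}.
\end{remark}

On the other side of the critical curve, define for $0<t\le1$
\[
\Lambda(t)=\inf_{\zeta,\eta}\Big\{tb\eta+\log\int_0^1\big(2\cosh(\zeta x+\eta)\big)^{t}dx\Big\}.
\]
We write $x^+=\max\{x,0\}$.

\begin{maintheorem}\label{thm:hard}
Assume \eqref{regime} with $\kappa>\kappa_c(b)$. Then $-n^{-1}\log\pi_n$ converges to the positive, finite limit
\begin{equation}\label{Fformula}
F(\kappa,b)=\sup_{0<t\le1}\{t\kappa\log2-\Lambda(t)\}
=\min_\mu\big\{I(\mu)+(\kappa\log2-S(\mu))^+\big\}.
\end{equation}
\end{maintheorem}

\begin{remark}
For $t=1$ the integral equals $2\cosh(\eta+\zeta/2)\sinh(\zeta/2)/(\zeta/2)$. Hence
\[
\Lambda(1)=h\big(\tfrac{1+b}2\big)+\inf_\lambda\Big\{\lambda b+\log\frac{\sinh\lambda}{\lambda}\Big\},
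\]
which is the quantity $\kappa_e(b)\log2$ of \cite{BCMP}. Thus the first moment bound has the correct exponent exactly when the supremum in \eqref{Fformula} is attained at $t=1$. Theorem~\ref{thm:hard} covers the sorted phase too, for every $\kappa>0$.
\end{remark}

Our last theorem concerns real weights. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and let $d_n$ be the minimum of $|\sigma\cdot U|$ over the admissible partitions.

\begin{maintheorem}\label{thm:mean}
\begin{enumerate}
\item[(i)] If all partitions are admissible, let $\beta_n=\sqrt{2\pi n/3}\,2^{-n}$. If $n$ is even and the bias must be zero, let $\beta_n=\pi n2^{-n}/\sqrt{12}$. In both cases $\ex d_n\sim\beta_n$. More generally, for every fixed $\tau>0$,
\[
\ex d_n^\tau\sim\Gamma(1+\tau)\,\beta_n^\tau .
\]
\item[(ii)] If the bias must be $s$, where $s/n\to b\in(0,b_c)$, then $-n^{-1}\log d_n\to\kappa_c(b)\log2$ in probability, whereas
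\[
-\frac1n\log\ex d_n\to\gamma(b):=\min_\mu\{I(\mu)+S(\mu)^+\},\qquad 0<\gamma(b)<\kappa_c(b)\log2 .
\]
\end{enumerate}
\end{maintheorem}

\section{Preliminaries and Outline of Proof Strategy}\label{sec:prelim}

\subsection{Strategy}

A second moment bound for the number of solutions cannot give a superexponentially small error. We build a solution in three stages instead, and each stage is reliable for a different reason.

First, the weights that carry the entropy produce $Me^{-o(n)}$ \emph{distinct} sums. Otherwise the weights would satisfy many independent linear equations. Second, exchanges within a small linear number of pairs spread these sums over almost all of an arithmetic progression, whose difference is small. Only a crude exponential bound on a characteristic function is needed here, because the first stage has left only a subexponential deficit. Third, the last weight is chosen from many independent candidates, and one of them completes the sum.

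Each stage fails with probability $e^{-\omega(n)}$. We can therefore take a union bound over all ways of assigning roles to the weights, and then assign the roles after seeing the instance.

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $n$ is large.

\subsection{The Saddle Point Function of an Instance}

Spaces of measures carry the weak topology. We couple the integer and real problems by $X_j=\lceil MU_j\rceil$. By Sanov's theorem \cite{DZ}, the empirical measure of the $U_j$ satisfies a large deviation principle with speed $n$ and rate function $I$. When $M\to\infty$, so does the empirical measure of the $X_j/M$.

We also use the minimax theorem \cite{Fan} in the following form. Suppose $\Psi(\mu,v)\in(-\infty,\infty]$ is convex and lower semicontinuous in $\mu$ on a compact convex set, and concave in $v$ on a convex set. Then $\min_\mu\sup_v\Psi=\sup_v\min_\mu\Psi$.

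Let $S(\mu;b,w)=\inf_{\zeta,\eta}\{w\zeta+L(\zeta,\eta;\mu)\}$, so that $S(\mu)=S(\mu;b,0)$. Since
\begin{equation}\label{legendre}
\log(2\cosh x)=\max_{0\le p\le1}\{h(p)-(2p-1)x\},
\end{equation}
the minimax theorem gives, for any $u\in[0,1]^n$ with empirical measure $\mu_n$,
\begin{equation}\label{dual}
\max\Big\{H(p):\sum_j(2p_j-1)=s,\ \sum_j(2p_j-1)u_j=w\Big\}=nS\Big(\mu_n;\frac sn,\frac wn\Big).
\end{equation}
Both sides equal $-\infty$ if the constraints are infeasible.

The function $S(\mu)$ is concave and upper semicontinuous. Put
\[
\mathcal L(\zeta,\eta)=b\eta+\int|\zeta x+\eta|\,d\mu .
\]
Then $\mathcal L\le L\le\mathcal L+\log2$ and $\mathcal L$ is homogeneous. Hence $S(\mu)$ either lies in $[0,\log2]$ or equals $-\infty$. For $b=0$ it equals $\log2$.

\begin{lemma}\label{lem:cont}
Let $I(\mu)<\infty$. Then $S(\cdot\,;\cdot,\cdot)^+$ is jointly continuous at $(\mu,b,0)$. If $S(\mu)>0$, the infimum defining $S(\mu)$ is attained. If also $b>0$, there are $c,C>0$ and, for all small $\delta>0$, measures $\mu_\delta$ with
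\[
S(\mu_\delta)\le S(\mu)-c\delta,\qquad I(\mu_\delta)\le I(\mu)+C\delta .
\]
For $\mu=\Leb$, the last bound improves to $I(\mu_\delta)\le C\delta^2$.
\end{lemma}

\begin{proof}
Upper semicontinuity is clear, so we may assume that $S(\mu)>0$. Since $\mu$ has no atoms, $L(a\zeta,a\eta;\mu)-a\mathcal L(\zeta,\eta)\to0$ as $a\to\infty$, for each $(\zeta,\eta)\neq0$. Thus $\mathcal L>0$ on the unit circle. Consequently, for all parameters near $(\mu,b,0)$, the function being minimized is at least $c\sqrt{\zeta^2+\eta^2}$. Its value at the origin is $\log2$, so the minimization can be confined to a fixed disc. This gives continuity and attainment.

Let $b>0$ and let $(\zeta,\eta)$ be the minimizer. If $\zeta=0$, stationarity would give both $\tanh\eta=-b$ and $\tanh\eta\int x\,d\mu=0$, which is impossible. So the bounded function $f(x)=\log(2\cosh(\zeta x+\eta))$ has positive variance under $\mu$. Take $d\mu_\delta=\big(1-\delta(f-\int f\,d\mu)\big)d\mu$, and use $S(\mu_\delta)\le L(\zeta,\eta;\mu_\delta)$.
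\end{proof}

\subsection{A Conditional First Moment Bound}

\begin{lemma}\label{lem:first}
Fix $\zeta,\eta$, and let $s/n\to b$. Let $u_j=X_j/M$, or $u_j=U_j$ in the real problem, and let $\mu'$ be the empirical measure of $u_1,\dots,u_{n-1}$. Condition on these $n-1$ weights. Then, with an $o(n)$ term that is uniform in the weights:
\begin{enumerate}
\item[(i)] the expected number of perfect partitions of bias $s$ is at most $M^{-1}e^{nL(\zeta,\eta;\mu')+o(n)}$;
\item[(ii)] for $\delta\le1$, the probability that $d_n\le\delta$ is at most $\delta e^{nL(\zeta,\eta;\mu')+o(n)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Only the vectors $\sigma$ of bias $s$ with $|\sum_{j<n}\sigma_ju_j|\le2$ can contribute. Each of them satisfies
\[
1\le\exp\Big(2|\zeta|+|\eta|+\eta s-\sum_{j<n}\sigma_j(\zeta u_j+\eta)\Big).
\]
Summing over all $\sigma$ shows that there are at most $e^{nL(\zeta,\eta;\mu')+o(n)}$ of them. The last weight makes a given one perfect with probability at most $3/M$. In the real problem it brings the discrepancy below $\delta$ with probability at most $2\delta$.
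\end{proof}

\section{The Local--Global Principle}\label{sec:LG}

In this section $n\le M\le 2^n$, and
\[
Q=n^{1/100},\qquad r=\lceil n^{2/3}\rceil .
\]
We write $e(x)=e^{2\pi ix}$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$.

\subsection{Three Properties of a Random Instance}

Call a real number $\theta$ \emph{major} if $|\theta-a/q|\le Q^{-4}/M$ for some integers $a$ and $1\le q\le Q$. Otherwise call it \emph{minor}. Given a set $W\subset[n]$ of even size, list its elements in increasing order and group them into consecutive pairs. The \emph{differences} of $W$ are the differences $D_i$ of the two weights in each pair.

\begin{lemma}\label{lem:pairs}
For each $\delta>0$ there is $c>0$ such that the following holds with probability at least $1-n^{-cn}$. For every $W$ of even size at least $\delta n$ and every minor $\theta$, at least half of the differences of $W$ satisfy $\|\theta D_i\|\ge Q^{-5}$. In particular, at least half of them satisfy $|D_i|\ge MQ^{-5}$.
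\end{lemma}

\begin{proof}
We first show that for minor $\theta$ and every real $x$,
\begin{equation}\label{smallball}
\pr\big(\|\theta X_1-x\|\le2Q^{-5}\big)\le C/Q .
\end{equation}

Suppose that $\|q\theta\|\ge Q/M$ for all $1\le q\le Q$. Then $|\ex\,e(q\theta X_1)|\le1/(2Q)$ for these $q$. So the Fej\'er kernel of order $\lfloor Q\rfloor$, evaluated at $\theta X_1-x$, has expectation at most $2$. This kernel is nonnegative, and it exceeds $Q/3$ within distance $2Q^{-5}$ of the integers. This gives \eqref{smallball}.

Otherwise $\theta=a/q+u$ with $q\le Q$ and $q|u|<Q/M\le Q^{-5}$. Since $\theta$ is minor, $M|u|>Q^{-4}$. As $X_1$ runs through a residue class modulo $q$, the point $\theta X_1$ moves around the circle in steps of size $q|u|$, over a total length of at most $M|u|$. An arc of length $4Q^{-5}$ therefore receives at most $(M|u|+2)\cdot5Q^{-5}/(q|u|)$ of these points. Summing over the $q$ classes and dividing by $M$ gives \eqref{smallball} again.

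Now choose $O(MQ^5)$ minor points of $[0,1]$ such that every minor point of $[0,1]$ is within $Q^{-5}/M$ of one of them. If the first assertion fails, then for some $W$ and some chosen point $\theta$, half of the differences satisfy $\|\theta D_i\|\le 2Q^{-5}$. The differences are independent. By \eqref{smallball}, this event has probability at most $e^{O(n)}(C/Q)^{\delta n/4}\le n^{-cn}$. The last assertion is the case $\theta=1/(2M)$.
\end{proof}

The next proof uses the observation, familiar from Odlyzko's work \cite{Odl}, that a subspace of small dimension contains few points of a discrete cube.

\begin{lemma}\label{lem:distinct}
With probability at least $1-e^{-n^{5/4}}$, the following holds for every $p\in\{0,\frac1n,\dots,1\}^n$ with $H(p)\ge\log M+r$. There is an integer $m_1$ with $|m_1-\sum_jp_j|\le r$ such that the $m_1$-subsets of the support of $p$ have at least $Me^{-2r}/(4r+2)$ distinct sums within distance $rM$ of $\sum_jp_jX_j$.
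\end{lemma}

\begin{proof}
Fix $p$. Let $\pr_p$ be the law of the random set that contains each $j$ independently with probability $p_j$. The variable $-\log\pr_p(B)$ has mean $H(p)$ and variance $O(n)$. Hence the restriction $\nu$ of $\pr_p$ to the sets with $\pr_p(B)\le1/M$ has mass $1-o(1)$. This measure does not depend on the weights.

Call $B$ \emph{crowded} if $\nu\{B':X(B')=X(B)\}>e^{2r}/M$. Define
\[
J=\sum\ \prod_{i=1}^r\nu(B_i)\,\nu(B_i')\,\mathbf 1\{X(B_i)=X(B_i')\},
\]
where the sum is over all $(B_i,B_i')_{i\le r}$ for which the vectors $\mathbf 1_{B_i}-\mathbf 1_{B_i'}$ are linearly independent. A system of $r$ independent linear equations in the weights holds with probability at most $M^{-r}$. Thus $\ex J\le M^{-r}$.

Suppose that the crowded sets have $\nu$-mass at least $1/4$. Choose the pairs $(B_i,B_i')$ in order, with $B_i$ crowded. The span of the earlier difference vectors contains at most $3^r$ points of $\{-1,0,1\}^n$. So linear independence excludes sets $B_i'$ of total mass at most $3^r/M$. It follows that
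\[
J\ge\Big(\frac{e^{2r}-3^r}{4M}\Big)^r\ge\Big(\frac{e^{2r}}{8M}\Big)^r .
\]
By Markov's inequality this has probability at most $(8e^{-2r})^r$. A union bound over the $(n+1)^n$ vectors $p$ leaves an error below $e^{-n^{5/4}}$.

Suppose now that the crowded sets have mass less than $1/4$. By Chebyshev's inequality, the uncrowded sets with $\big||B|-\sum_jp_j\big|\le r$ and $|X(B)-\sum_jp_jX_j|\le rM$ have $\nu$-mass at least $1/2$. Some cardinality $m_1$ receives mass at least $1/(4r+2)$, while each value of the sum receives at most $e^{2r}/M$.
\end{proof}

The third property lets us pass from almost all targets to every target. Enlarging the set of attainable sums by means of fresh weights is also the idea behind \cite{Lue}.

\begin{lemma}\label{lem:last}
With probability at least $1-e^{-n^{8/7}}$, the following holds for all disjoint $V,R\subset[n]$ with $|R|\ge\sqrt n$, and all integers $0\le k\le n$, $|z|\le2nM$ and $0\le\rho<g\le Q$. If the set
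\[
\mathcal E=\{x\in[M]:x\equiv\rho\ (\mathrm{mod}\ g),\ z-x\text{ is not the sum of a $k$-subset of }V\}
\]
has at most $Me^{-r}$ elements, then $X_j\notin\mathcal E$ for some $j\in R$.
\end{lemma}

\begin{proof}
There are $e^{O(n)}$ choices of the parameters. For each choice, $\mathcal E$ is determined by the weights in $V$. So the statement fails with probability at most $e^{-r\sqrt n}\le e^{-n^{7/6}}$.
\end{proof}

\subsection{Construction of the Partitions}

\begin{proof}[Proof of Theorem~\ref{thm:LG}]
We may assume that $\eps<\log2$. Choose $\eps'\in(0,1/2)$ with $h(\eps')=\eps/2$, and then choose $\delta<\eps'$ small in terms of $\eps$. Assume the conclusions of Lemmas~\ref{lem:distinct} and \ref{lem:last}, and that of Lemma~\ref{lem:pairs} for sets of size at least $\delta\eps n/4$. The rest of the argument is deterministic.

Fix $p$ as in the theorem. We will find an integer $g\le Q$ with the following property.
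\begin{quote}
$(*)$ Let $T'$ be an integer with $|T'-T|\le M$ that is congruent modulo $g$ to the sum of some $m$-set. Then $T'$ is the sum of at least $e^{H(p)-\eps n}/M$ of the $m$-sets.
\end{quote}
Both parts of the theorem follow from $(*)$.

\medskip\noindent\emph{Step 1: assigning roles.}
For each $q\le Q$ and each residue class modulo $q$, select $q$ indices whose weights lie in that class, or all such indices if there are fewer. Let $G$ be the set of selected indices, so that $|G|\le Q^3$. Let $R_0$ be any set of $\lceil n^{0.6}\rceil$ further indices.

Call $j\notin G\cup R_0$ \emph{free} if $\eps'\le p_j\le1-\eps'$. Since $H(p)\ge\eps n$, at least $\eps n/2$ indices are free. Independently, put each free index into a set $P$ with probability $\delta$, into a set $K$ with probability $\delta$, and otherwise into neither. Define
\[
p_j'=\begin{cases}0,&j\in G\cup R_0\cup P\cup K,\\ (p_j-\delta)/(1-2\delta),&j\text{ free and }j\notin P\cup K,\\ p_j,&\text{otherwise.}\end{cases}
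\]
For $j\notin G\cup R_0$, the mean of $p_j'+\frac12\mathbf 1\{j\in P\cup K\}$ is $p_j$. Round the $p_j'$ to multiples of $1/n$. If $|P|$ or $|K|$ is odd, remove one index from that set.

By Chebyshev's inequality, we can fix an outcome in which $|P|$ and $|K|$ lie between $\delta\eps n/4$ and $2\delta n$, and
\begin{equation}\label{means}
\Big|\sum_jp_j'+\frac{|P\cup K|}2-m\Big|\le r,\qquad
\Big|\sum_jp_j'X_j+\frac{X(P\cup K)}2-T\Big|\le rM .
\end{equation}
If $\delta$ is small enough, uniform continuity of $h$ gives $H(p')\ge H(p)-\eps n/2$. We can therefore split the support of $p'$ into sets $V_1$ and $V_2$ with
\begin{equation}\label{split}
H(p'|_{V_1})\ge\log M+r,\qquad H(p'|_{V_2})\ge H(p)-\log M-\tfrac23\eps n .
\end{equation}

\medskip\noindent\emph{Step 2: the modulus $g$.}
We remove ``almost divisors,'' as in \cite{GM}. Start with $g=1$ and with all the differences $D_i$ of $P$. Suppose that for some $q\le Q$ not dividing $g$, fewer than $n^{0.8}$ of the current differences fail to be multiples of $q$. Then discard those differences, replace $g$ by $\mathrm{lcm}(g,q)$, and repeat.

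Each round at least doubles $g$. We claim that $g$ never exceeds $Q$. The first time it did, we would have $Q<g\le Q^2$, so $1/g$ would be minor. But all except $O(n^{0.8}\log n)$ of the differences would be multiples of $g$, contradicting Lemma~\ref{lem:pairs}. So the process stops with $g\le Q$, and all the retained differences are multiples of $g$.

We next show that, with the product taken over the retained differences,
\begin{equation}\label{decay}
\prod_i|\cos(\pi\theta D_i)|\le e^{-n^{3/4}}\qquad\text{for }\ \frac{Q^{-4}}{M}<|\theta|\le\frac1{2g}.
\end{equation}
We use $|\cos\pi x|\le e^{-2\|x\|^2}$. If $\theta$ is minor, Lemma~\ref{lem:pairs} gives $\sum_i\|\theta D_i\|^2\ge cnQ^{-10}=cn^{0.9}$. If $\theta$ is major, let $a/q$ be the nearby fraction, in lowest terms. The range of $\theta$ forces $q\nmid g$. Hence at least $n^{0.8}$ retained differences are not multiples of $q$, and each of them has $\|\theta D_i\|\ge1/q-Q^{-4}\ge1/(2Q)$. The sum of squares is then at least $n^{0.78}/4$. This proves \eqref{decay}.

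\medskip\noindent\emph{Step 3: almost all of a progression.}
Apply Lemma~\ref{lem:distinct} to $p'|_{V_1}$. Among the resulting sums of $m_1$-subsets of $V_1$, keep those in a most popular residue class modulo $g$ and, of these, those in a most popular interval of length $M$. This leaves a nonempty set $A$ with $|A|\ge Me^{-3r}$. Fix $a_0\in A$, and put $z_0=a_0+\frac12X(P)$.

From each discarded pair of $P$ fix one member, in such a way that the chosen weights add up to within $M$ of half the total weight of these pairs. A greedy choice achieves this. Let $Y$ be the sum of these fixed weights, a uniform element $a$ of $A$, and one uniformly chosen weight from each retained pair, all choices being independent. Every value of $Y$ is the sum of an $(m_1+\frac12|P|)$-subset of $V_1\cup P$. All these values lie in one residue class $\mathcal C$ modulo $g$. We claim:
\begin{equation}\label{almostall}
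\begin{gathered}
\text{all but at most $Me^{-r}$ of the $z\in\mathcal C$ with $|z-z_0|\le MQ^4/10$}\\
\text{are values of $Y$.}
\end{gathered}
\end{equation}

Let $w$ be the mean of $Y-a$, so that $|w-\frac12X(P)|\le M$. For $z\in\mathcal C$, Fourier inversion gives
\[
\pr(Y=z)=g\int_{|\theta|\le1/(2g)}\ex\,e\big(\theta(a+w-z)\big)\prod_i\cos(\pi\theta D_i)\,d\theta=f_1(z)+f_2(z).
\]
Here $f_1$ is the contribution of $|\theta|\le Q^{-4}/M$, and the probability refers only to the choices defining $Y$.

For such $\theta$, and for $z$ as in \eqref{almostall}, the phase $2\pi\theta(a+w-z)$ is at most $\pi/3$ in absolute value. All the cosines $\cos(\pi\theta D_i)$ are positive, and their product is at least $1/2$ when $|\theta|\le1/(nM)$. Thus $f_1(z)\ge1/(2nM)$. On the other hand, Parseval's identity and \eqref{decay} give
\[
\sum_{z\in\mathcal C}|f_2(z)|^2\le e^{-2n^{3/4}}/|A| .
\]
The number of $z$ in the window with $\pr(Y=z)=0$ is therefore at most $4n^2M^2e^{-2n^{3/4}}/|A|\le Me^{-r}$. This proves \eqref{almostall}.

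\medskip\noindent\emph{Step 4: moving the window to the target.}
Consider the random subset of $V_2$ with inclusion probabilities $p_j'$. By Chebyshev's inequality, with probability at least $1/2$ it is a set $B_2$ that has probability at most $\exp(r-H(p'|_{V_2}))$ and satisfies
\[
\Big||B_2|-\sum_{j\in V_2}p_j'\Big|\le r,\qquad \Big|X(B_2)-\sum_{j\in V_2}p_j'X_j\Big|\le rM .
\]
By \eqref{split}, there are at least $e^{H(p)-\eps n}/M$ such sets. To prove $(*)$ it suffices to extend each of them to an $m$-set $B$ with $X(B)=T'$ and $B\cap V_2=B_2$. Fix $B_2$, and let
\[
m_K=m-1-|G|-m_1-\tfrac12|P|-|B_2|,\qquad T_K=T-z_0-X(B_2).
\]
By \eqref{means}, we have $|m_K-\frac12|K||\le4r$ and $|T_K-\frac12X(K)|\le3rM$.

Take the larger weight from each pair of $K$. By Lemma~\ref{lem:pairs}, the resulting sum exceeds $\frac12X(K)$ by at least $cnMQ^{-5}=cMn^{0.95}$. Adding or removing at most $4r$ indices, we obtain an $m_K$-subset of $K$ with sum above $T_K$. The smaller weights likewise give one with sum below $T_K$. Passing from one to the other by single exchanges, we find an $m_K$-set $B_K\subset K$ with
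\begin{equation}\label{BK}
|X(B_K)-T_K|\le M .
\end{equation}

\medskip\noindent\emph{Step 5: the residue and the last weight.}
Let $\rho$ be a most popular residue modulo $g$ among the weights in $R_0$. It occurs at least $n^{0.59}$ times there. Let $B^*$ be an $m$-set with $X(B^*)\equiv T'\pmod g$. Form an auxiliary set $B_0$ from $B_2$, $B_K$, one of the subsets of $V_1\cup P$ considered in Step 3, and one index of $R_0$ with residue $\rho$. Then $|B_0|=m-|G|$.

Choose $B_G\subset G$ so that, in each residue class modulo $g$, the numbers of weights contributed by $B_0\cup B_G$ and by $B^*$ are congruent modulo $g$. This is possible. Either $G$ contains $g$ indices of the class, or it contains the whole class, in which case we copy $B^*$ there. It follows that
\[
|B_0\cup B_G|\equiv m,\qquad X(B_0\cup B_G)\equiv T'\pmod g .
\]
In particular, $|G|-|B_G|$ is a multiple of $g$. Let $B_R$ consist of that many indices of $R_0$ with residue $\rho$, so that $X(B_R)\equiv0\pmod g$. Let $R$ be the set of all other indices of $R_0$ with residue $\rho$. Then $|R|\ge\sqrt n$.

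For $x\in[M]$ with $x\equiv\rho\pmod g$, consider
\[
z=T'-x-X(B_2\cup B_K\cup B_G\cup B_R).
\]
By construction $z\in\mathcal C$, and \eqref{BK} gives $|z-z_0|\le(Q^3+3)M$. So by \eqref{almostall}, for all but $Me^{-r}$ such $x$, the number $T'-X(B_2)-x$ is the sum of an $(m-1-|B_2|)$-subset of $V=[n]\setminus(R\cup V_2)$. By Lemma~\ref{lem:last}, this is the case for $x=X_j$ with some $j\in R$. Adjoining $B_2$ and $j$ to the subset of $V$ gives the required set $B$.
\end{proof}

\subsection{Real Weights}

\begin{corollary}\label{cor:round}
For every $\eps>0$ there is $c>0$ such that the following holds with probability at least $1-n^{-cn}$. For every $p\in[0,1]^n$ with integer sum $m$, there is an $m$-set $B$ with
\[
\Big|\sum_{j\in B}U_j-\sum_jp_jU_j\Big|\le e^{\eps n-H(p)} .
\]
\end{corollary}

\begin{proof}
An error of at most $1$ can always be achieved by single exchanges, so assume that $H(p)>\eps n$. By a union bound, Theorem~\ref{thm:LG} with $\eps/2$ in place of $\eps$ holds for the weights $\lceil MU_j\rceil$, simultaneously for all $n\le M\le2^n$. Apply part (i) with $M=\lfloor e^{H(p)-\eps n/2}\rfloor$. The resulting error is at most $(Q+n)/M$.
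\end{proof}

\section{The Perfect Phase}\label{sec:perfect}

In this section and the next we write $y=\kappa\log2$.

\subsection{Congruence Obstructions}

\begin{lemma}\label{lem:cong}
Let $M\ge n$. Outside an event of probability $3^{-n+o(n)}$, the following holds for all $q\le Q$ and $n/4\le m\le3n/4$. If both parities occur among the weights, then every integer is congruent modulo $q$ to the sum of an $m$-set. If all weights have parity $a$, the same is true of every integer of parity $am$.
\end{lemma}

\begin{proof}
Outside an event of the stated probability, no residue class modulo any $3\le k\le Q$ contains all but $\sqrt n$ of the weights. Fix $q$. We choose disjoint pairs of weights one at a time, starting with a pair of odd difference if there is one. Let $\mathcal R\subset\mathbb Z_q$ be the set of sums obtained by taking one weight from each pair.

The stabilizer of $\mathcal R$ is $k\mathbb Z_q$ for some $k\mid q$. If $k\ge3$, two unused weights are incongruent modulo $k$, and adding this pair enlarges $\mathcal R$. After at most $q+1$ pairs we therefore have $k\le2$. If $k=1$, then $\mathcal R=\mathbb Z_q$. If $k=2$, then $q$ is even and $\mathcal R$ is a full parity class, so no pair of odd difference was available. In either case, we complete the sets to size $m$ with a fixed collection of unused weights.
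\end{proof}

A partition of bias $s$ has $m=(n+s)/2$. It is perfect if $X(B)=\Sigma/2$ for even $\Sigma$, or $X(B)=(\Sigma\pm1)/2$ for odd $\Sigma$. In the odd case, one of the two targets has parity $am$. So outside the exceptional event of Lemma~\ref{lem:cong}, some perfect target meets all the congruence conditions of Theorem~\ref{thm:LG}, unless the following event occurs:
\[
\mathcal P=\{\text{all $X_j$ have the same parity $a$, $\Sigma$ is even, and }\Sigma/2\not\equiv am\ (\mathrm{mod}\ 2)\}.
\]
On $\mathcal P$ there is no perfect partition of bias $s$.

Since $M/n\to\infty$, each of the cases $a=0$ and $a=1$ has probability $(1+o(1))2^{-n}$. The sum $\Sigma$ is always even in the first case, and is even in the second exactly when $n$ is even. Given either case with $\Sigma$ even, the parity of $\Sigma/2$ is asymptotically uniform. Therefore
\begin{equation}\label{parity}
\pr(\mathcal P)\sim\begin{cases}2^{-n},&n\text{ even},\\2^{-n-1},&n\text{ odd}.\end{cases}
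\end{equation}

\subsection{The Probability of No Perfect Partition}

\begin{proof}[Proof of Theorem~\ref{thm:perfect}]
We have $S(\Leb)>y$. By Lemma~\ref{lem:cont}, $S>y$ in a neighborhood of $\Leb$, and hence $E>0$.

Fix a finite $E'<E$. On the compact set $\{I\le E'\}$ we have $S>y$. By Lemma~\ref{lem:cont}, there are $\eps>0$ and an open set $\mathcal O\supset\{I\le E'\}$ such that, for large $n$,
\[
S(\mu;s/n,w/n)\ge y+2\eps\qquad\text{for all }\mu\in\mathcal O,\ |w|\le1 .
\]
By Sanov's theorem, the empirical measure of the $X_j/M$ lies in $\mathcal O$ except with probability $e^{-nE'}$. When it does, \eqref{dual} shows that every perfect target is attained by a fractional partition of bias $s$ and entropy at least $\log M+\eps n$. Theorem~\ref{thm:LG} and Lemma~\ref{lem:cong} now give
\begin{equation}\label{twosided}
\pr(\mathcal P)\le1-\pi_n\le\pr(\mathcal P)+e^{-nE'}+3^{-n+o(n)}+n^{-cn}.
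\end{equation}
Together with \eqref{parity}, this proves the asymptotic formulas for $E>\log2$. It also reduces the general statement to the bound $1-\pi_n\ge e^{-nE-o(n)}$.

To prove this bound we may assume that $b>0$, since $E=\infty$ for $b=0$. The last part of Lemma~\ref{lem:cont} shows that
\begin{equation}\label{strict}
E=\inf\{I(\mu):S(\mu)<y\}.
\end{equation}
Given $\mu$ with $S(\mu)<y$, choose $\zeta,\eta$ and $\eps>0$ with $L(\zeta,\eta;\mu)<y-\eps$. By Sanov's theorem, the measure $\mu'$ of Lemma~\ref{lem:first} satisfies $L(\zeta,\eta;\mu')<y-\eps$ with probability at least $e^{-nI(\mu)-o(n)}$. On this event, that lemma shows that the conditional probability of a perfect partition tends to zero. The required bound follows.

Finally, let the bias be free and $0<\kappa<1$. Apply the argument for \eqref{twosided} to $m=\lfloor n/2\rfloor$ and to $m=\lfloor n/2\rfloor+1$. Here $b=0$ and $E=\infty$. If all weights are odd, $\mathcal P$ can occur for only one of these two values of $m$. Hence, up to an event of probability $o(2^{-n})$, there is no perfect partition exactly when all weights are even and $\Sigma/2$ is odd. This has probability $(1+o(1))2^{-n-1}$.
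\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:E}]
Suppose that $E$ stayed bounded along a sequence $b\downarrow0$. A subsequence of nearly optimal measures would converge to a measure with finite $I$. By Lemma~\ref{lem:cont}, their values of $S$ would tend to $\log2>y$, a contradiction. The limit $E\to0$ as $\kappa\uparrow\kappa_c(b)$ follows from the last part of that lemma, applied to $\Leb$.

By \eqref{strict}, $E=\inf_{\zeta,\eta}\inf\{I(\mu):L(\zeta,\eta;\mu)\le y\}$; for $b=0$ both sides are infinite. Introducing a multiplier $t\ge0$, we obtain \eqref{Eformula} from the minimax theorem and the Gibbs variational formula
\begin{equation}\label{gibbs}
\min_\mu\Big\{I(\mu)-\int f\,d\mu\Big\}=-\log\int_0^1e^{f(x)}dx .
\end{equation}

The empirical measure converges in probability to $\Leb$. So the lower bound on the number of perfect partitions follows from Theorem~\ref{thm:LG}(ii), \eqref{dual}, and Lemmas~\ref{lem:cont} and \ref{lem:cong}. The upper bound follows from Lemma~\ref{lem:first} and Markov's inequality.
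\end{proof}

\section{The Hard and Sorted Phases}\label{sec:hard}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We first check that the two expressions in \eqref{Fformula} agree. For $0<t\le1$ let
\[
\Psi(\mu;t,\zeta,\eta)=I(\mu)+ty-tL(\zeta/t,\eta/t;\mu).
\]
This is convex and lower semicontinuous in $\mu$. It is concave in $(t,\zeta,\eta)$, because the perspective of a convex function is convex. Its supremum over $(t,\zeta,\eta)$ is $I(\mu)+(y-S(\mu))^+$. If we minimize over $\mu$ first, \eqref{gibbs} gives the other expression. The minimax theorem shows that the two are equal.

The minimum is positive, since it could vanish only if $S(\Leb)\ge y$. To see that it is finite, consider a random pair $(\sigma,x)$ with $\pr(\sigma=1)=(1+b)/2$. Let $x$ be uniform on $[0,\frac{1-b}{1+b}]$ when $\sigma=1$, and uniform on $[0,1]$ when $\sigma=-1$. Then $\ex\sigma=b$ and $\ex\,\sigma x=0$. The law $\mu_0$ of $x$ has $I(\mu_0)<\infty$. By \eqref{legendre}, $S(\mu_0)$ is at least the conditional entropy of $\sigma$ given $x$, which is positive.

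\medskip\noindent\emph{Upper bound on $\pi_n$.}
Use Lemma~\ref{lem:first}(i), together with the inequality $\min\{1,x\}\le x^t$ for $0<t\le1$. Since the weights are independent,
\[
\pi_n\le M^{-t}\,\ex\,e^{tnL(\zeta,\eta;\mu')+o(n)}
=M^{-t}e^{ntb\eta+o(n)}\Big(\int_0^1\big(2\cosh(\zeta x+\eta)\big)^tdx\Big)^n .
\]
Optimizing over $t$, $\zeta$ and $\eta$ gives $\pi_n\le e^{-nF+o(n)}$.

\medskip\noindent\emph{Lower bound on $\pi_n$.}
A minimizer in \eqref{Fformula} has $S\ge0$. Mix it with a small multiple of $\mu_0$. Since $S$ is concave and $I$ is convex, we obtain measures $\mu$ with $S(\mu)>0$ whose value in \eqref{Fformula} is arbitrarily close to $F$. Fix such a $\mu$, and let $0<\eps<S(\mu)/4$.

With probability at least $e^{-nI(\mu)-o(n)}$, the empirical measure of $U_1,\dots,U_{n-1}$ lies in any prescribed neighborhood of $\mu$. We can also require the conclusion of Corollary~\ref{cor:round} for these weights, because its failure probability is negligible in comparison. Take the neighborhood small, and apply \eqref{dual} and Lemma~\ref{lem:cont}. For every $w\in[-1,0]$ we obtain signs $\sigma_1,\dots,\sigma_{n-1}$ with sum $s-1$ such that
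\[
\Big|\sum_{j<n}\sigma_jU_j-w\Big|\le e^{-n(S(\mu)-3\eps)} .
\]
Every point of $[-M,0]$ is therefore within $Me^{-n(S(\mu)-3\eps)}+n$ of a sum $\sum_{j<n}\sigma_jX_j$ of bias $s-1$. These sums consequently take at least
\[
c\min\{e^{n(S(\mu)-3\eps)},\,M/n\}
\]
distinct values in $[-M,-1]$. If $-X_n$ equals one of them, then setting $\sigma_n=1$ gives a perfect partition of bias $s$. Since $X_n$ is independent of the other weights,
\[
\pi_n\ge\exp\big(-n\big[I(\mu)+(y-S(\mu))^++3\eps\big]-o(n)\big).
\]
Letting $\eps\to0$ and optimizing over $\mu$ completes the proof.
\end{proof}

\section{The Expected Discrepancy}\label{sec:mean}

\subsection{The Unconstrained and Balanced Problems}

The law of $d_n$ does not change if we replace the $U_j$ by i.i.d.\ variables $V_j$ that are uniform on $[-1,1]$ in the unconstrained case, and on $[-\frac12,\frac12]$ in the balanced case. Let $v=\ex V_1^2$. Let $\mathcal S$ be the set of admissible sign vectors with $\sigma_1=1$, and let $N=|\mathcal S|$. We may redefine
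\[
\beta_n=\sqrt{2\pi vn}/(2N),
\]
which is asymptotic to the value in Theorem~\ref{thm:mean}.

\begin{lemma}\label{lem:tail}
For each integer $k\ge1$ there is $C_k$ such that $\pr(d_n>\lambda\beta_n)\le C_k\lambda^{-k}$ for all $\lambda\ge1$ and all large $n$.
\end{lemma}

\begin{proof}
Constants may depend on $k$. We treat separately the ranges $\lambda\le e^{\delta n}$ and $\lambda>e^{\delta n}$, where $\delta=\delta(k)\le1/10$ is chosen below.

\medskip\noindent\emph{The range $\lambda\le e^{\delta n}$.}
Put $\eps=\lambda\beta_n$. In this proof $\hat f(\theta)=\int f(x)e^{i\theta x}dx$. Let $\psi$ be the bounded, integrable function whose transform equals $1$ on $[-\frac12,\frac12]$, vanishes outside $[-1,1]$, and is linear in between. Set
\[
f=\mathbf 1_{[-\eps,\eps]}-2\eps\psi,\qquad W=\sum_{\sigma\in\mathcal S}f(\sigma\cdot V).
\]
Then $\|f\|_\infty\le C$ and $\|f\|_1\le C\eps$. Moreover $|\hat f(\theta)|\le\eps^3$ for $|\theta|\le\frac12$.

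In the unconstrained case, the average of $\cos(\theta\,\sigma\cdot V)$ over $\mathcal S$ is $\prod_j\cos(\theta V_j)$. In the balanced case it is an average, over all pairings of $[n]$, of the products $\prod\cos(\theta(V_i-V_j))$. In both cases it is at least $e^{-n\theta^2}$ for $|\theta|\le1$. By Fourier inversion, $\sum_\sigma\psi(\sigma\cdot V)\ge cN/\sqrt n$ for every instance. Therefore
\begin{equation}\label{Wneg}
d_n>\eps\quad\Longrightarrow\quad W\le-c\lambda .
\end{equation}

Expand $\ex W^{2k}$ as a sum of terms $\ex\prod_{i\le m}f(\sigma^i\cdot V)^{a_i}$, where the $\sigma^i\in\mathcal S$ are distinct, $a_i\ge1$, and $\sum_ia_i=2k$. We classify the tuples much as in \cite{BCP,BCMN}. Call $(\sigma^1,\dots,\sigma^m)$ \emph{generic} if every pattern in $\{-1,1\}^m$ occurs in at least $2^{-m-1}n$ coordinates. By Hoeffding's inequality, all but a fraction $Ce^{-cn}$ of the $m$-tuples are generic. In the balanced case, conditioning on the bias costs only a polynomial factor.

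For a generic tuple, let $\Phi$ be the characteristic function of $(\sigma^i\cdot V)_{i\le m}$. It is a product of factors $\varphi(\omega\cdot\theta)$, where $\varphi$ is the characteristic function of $V_1$, and each pattern $\omega$ occurs at least $cn$ times. The patterns span $\mathbb R^m$. Hence
\begin{equation}\label{Phi}
\int|\Phi|\le Cn^{-m/2},\qquad\int_{\|\theta\|_\infty>1/2}|\Phi|\le Ce^{-cn}.
\end{equation}
The corresponding term equals $(2\pi)^{-m}\int\overline{\Phi(\theta)}\prod_i\widehat{f^{a_i}}(\theta_i)\,d\theta$, and $|\widehat{f^{a_i}}|\le C\eps$. So the generic tuples with $m\le k$ contribute at most $C\lambda^k$. If $m>k$, then some $a_i=1$. Splitting the integral at $|\theta_i|=\frac12$ bounds the term by $C\eps^m(\eps^2+e^{-cn})$. These tuples contribute at most $C(N\eps)^{2k}e^{-cn}$.

For a nongeneric tuple of rank $\ell$, choose a basis among its members. The $\ell$ corresponding linear forms have a nonzero integer minor, so their joint density is bounded. Thus the term is at most $C\eps^\ell$ in absolute value.

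The basis is itself nongeneric. This is clear if $\ell=m$. If $\ell<m$, note that when $\sum_ic_i\omega_i=\pm1$ for every pattern $\omega$, we have $\sum_ic_i^2=\sum_i|c_i|=1$. So a generic basis spans no other member of $\mathcal S$. Any basis spans at most $2^\ell$ sign vectors. Hence there are at most $CN^\ell e^{-cn}$ nongeneric tuples of rank $\ell$, and together they contribute at most $C(N\eps)^{2k}e^{-cn}$.

Since $N\eps=O(\lambda\sqrt n)$, Markov's inequality and \eqref{Wneg} give
\[
\pr(d_n>\lambda\beta_n)\le C\lambda^{-k}+Cn^ke^{-cn}.
\]
Here $c$ does not depend on $\delta$. Choosing $\delta\le c/(2k)$ settles this range.

\medskip\noindent\emph{The range $\lambda>e^{\delta n}$.}
We return to the weights $U_j$. A greedy choice gives $d_n\le1$, so we may assume that $\lambda\le2^n$. It suffices to show that $d_n\le e^{\delta n}2^{-n}$ except with probability $n^{-cn}$.

For even $n$, this is Corollary~\ref{cor:round} with $p\equiv1/2$. For odd $n$, start from $p\equiv(n+1)/(2n)$. Then $\sum_jp_jU_j$ exceeds $\frac12\sum_jU_j$ by at most $1/2$. Group the first $n-1$ weights into pairs. By Lemma~\ref{lem:pairs} with $M=2^n$, their absolute differences add up to at least $n^{0.9}$, except with probability $n^{-cn}$. We can thus remove the excess by transferring mass at most $n^{-0.9}$ within each pair. The new vector has entropy $n\log2-o(n)$, and Corollary~\ref{cor:round} applies.
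\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}(i)]
The ratio $d_n/\beta_n$ converges in distribution to an exponential variable of mean one. This is known \cite{BCP,BCMN,BK}, and it also follows from the estimates above.

Indeed, fix $\lambda>0$, and let $Z$ count the $\sigma\in\mathcal S$ with $|\sigma\cdot V|\le\lambda\beta_n$. Nongeneric tuples contribute $o(1)$ to the $m$-th factorial moment of $Z$. In all but a fraction $o(1)$ of the tuples, every pattern has frequency $2^{-m}+o(1)$. For these, the local limit theorem gives a joint density of $(1+o(1))(2\pi vn)^{-m/2}$ near the origin. By \eqref{Phi}, the other generic tuples are negligible. So the factorial moments tend to $\lambda^m$, and $\pr(Z=0)\to e^{-\lambda}$.

By Lemma~\ref{lem:tail}, every power of $d_n/\beta_n$ is uniformly integrable. Hence all moments converge.
\end{proof}

\subsection{Positive Bias}

\begin{proof}[Proof of Theorem~\ref{thm:mean}(ii)]
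Fix $\eps>0$ and a measure $\mu$ with $I(\mu)<\infty$. We obtain two bounds, valid when the empirical measure lies in a small enough neighborhood of $\mu$.

First, outside the exceptional event of Corollary~\ref{cor:round},
\begin{equation}\label{dup}
d_n\le e^{-n(S(\mu)^+-3\eps)} .
\end{equation}
If $S(\mu)>0$, this follows from that corollary, \eqref{dual} and Lemma~\ref{lem:cont}. Otherwise it follows from $d_n\le n$.

Second, choose $\zeta,\eta$ with $L(\zeta,\eta;\mu)\le S(\mu)^++\eps$. By Lemma~\ref{lem:first}(ii), conditionally on the first $n-1$ weights,
\begin{equation}\label{dlow}
d_n\ge e^{-n(S(\mu)^++3\eps)}
\end{equation}
with probability $1-o(1)$.

Taking $\mu=\Leb$ in both bounds gives the convergence in probability. For general $\mu$, Sanov's theorem and \eqref{dlow} give $\ex d_n\ge e^{-n\gamma(b)-o(n)}$.

For the converse, give each $\mu$ with $I(\mu)<\infty$ a neighborhood on which \eqref{dup} applies and whose probability is at most $e^{-n(I(\mu)-\eps)}$ for large $n$. Give each $\mu$ with $I(\mu)=\infty$ a neighborhood of probability at most $e^{-n}$. By compactness, finitely many of these neighborhoods cover the space. Since $d_n\le n$ always,
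\[
\ex d_n\le Ce^{-n(\gamma(b)-4\eps)}+Cne^{-n}+n^{1-cn}.
\]
As $\gamma(b)\le\log2<1$, this gives the stated limit.

By Lemma~\ref{lem:cont}, the minimum defining $\gamma(b)$ is attained. It is positive because $S(\Leb)>0$. Finally, the perturbations of $\Leb$ in that lemma lower $S$ by $c\delta$ at a cost of only $C\delta^2$. Thus $\gamma(b)<S(\Leb)=\kappa_c(b)\log2$.
\end{proof}

\section{Open Problems}\label{sec:open}

Theorem~\ref{thm:LG} determines the probability of a nonlocal obstruction only up to the constant in the exponent $n\log n$. For the unconstrained real problem and fixed $0<\kappa<1$, we expect that $\pr(d_n>2^{-\kappa n})=n^{-(1+o(1))n}$. This would mean that instances lying near a lattice are the cheapest bad ones.

We have found the exact asymptotics of $1-\pi_n$ only where parity is the dominant obstruction. Elsewhere we have only the exponential rate. The prefactors, and the behavior on the curve $\kappa=\kappa_c(b)$, would require a version of Theorem~\ref{thm:LG} with a much smaller entropy margin than $\eps n$.

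For partitions into three or more subsets, one expects several competing entropy obstructions, as well as congruence obstructions at other primes. It would be interesting to have a local--global principle in that setting.

Finally, our construction is not efficient, since Step 3 uses an exponentially large set of sums. It leaves untouched the algorithmic questions raised in \cite{BCMP}.

\begin{thebibliography}{99}

\bibitem{AF} N.~Alon and G.~Freiman. On sums of subsets of a set of integers. \emph{Combinatorica}, 8:297--306, 1988.

\bibitem{Ari} S.~Arimoto. On the converse to the coding theorem for discrete memoryless channels. \emph{IEEE Trans. Inform. Theory}, 19:357--359, 1973.

\bibitem{BCMN} C.~Borgs, J.~T. Chayes, S.~Mertens, and C.~Nair. Proof of the local REM conjecture for number partitioning. I: Constant energy scales. \emph{Random Struct. Alg.}, 34:217--240, 2009.

\bibitem{BCMP} C.~Borgs, J.~T. Chayes, S.~Mertens, and B.~Pittel. Phase diagram for the constrained integer partitioning problem. \emph{Random Struct. Alg.}, 24:315--380, 2004. arXiv:cond-mat/0302536.

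\bibitem{BCP} C.~Borgs, J.~T. Chayes, and B.~Pittel. Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Struct. Alg.}, 19:247--288, 2001.

\bibitem{BK} A.~Bovier and I.~Kurkova. Poisson convergence in the restricted $k$-partitioning problem. \emph{Random Struct. Alg.}, 30:505--531, 2007.

\bibitem{CF} F.~Concetti and S.~Franchini. REM universality for linear random energy. arXiv:2604.06122, 2026.

\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Second edition, Springer, 1998.

\bibitem{DK} G.~Dueck and J.~K\"orner. Reliability function of a discrete memoryless channel at rates above capacity. \emph{IEEE Trans. Inform. Theory}, 25:82--85, 1979.

\bibitem{Fan} K.~Fan. Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA}, 39:42--47, 1953.

\bibitem{GM} Z.~Galil and O.~Margalit. An almost linear-time algorithm for the dense subset-sum problem. \emph{SIAM J. Comput.}, 20:1157--1189, 1991.

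\bibitem{Gal} R.~G. Gallager. A simple derivation of the coding theorem and some applications. \emph{IEEE Trans. Inform. Theory}, 11:3--18, 1965.

\bibitem{KKLO} N.~Karmarkar, R.~M. Karp, G.~S. Lueker, and A.~M. Odlyzko. Probabilistic analysis of optimum partitioning. \emph{J. Appl. Probab.}, 23:626--645, 1986.

\bibitem{Lue} G.~S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. \emph{Random Struct. Alg.}, 12:51--62, 1998.

\bibitem{Mer1} S.~Mertens. Phase transition in the number partitioning problem. \emph{Phys. Rev. Lett.}, 81:4281--4284, 1998.

\bibitem{Mer2} S.~Mertens. Random costs in combinatorial optimization. \emph{Phys. Rev. Lett.}, 84:1347--1350, 2000.

\bibitem{Odl} A.~M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A}, 47:124--133, 1988.

\bibitem{Pit} B.~Pittel. Perfect partitions of a random set of integers. arXiv:2210.00656, 2022.

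\end{thebibliography}
\end{document}
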